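# ON THE EXTENSION OF UNIFORMLY ESTIMABLE PARAMETERS TO ALL PROBABILITY MEASURES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $\mathscr M$ be an arbitrary family of probability measures and $\phi$ a bounded parameter on $\mathscr M$ with values in a separable Banach lattice $E$. Suppose that $\phi$ can be estimated from $n$ independent observations with maximum risk $O(r_n)$, where $r_n\to0$ and $\sqrt n\,r_n$ is nondecreasing. If $E$ has finite cotype, as do the line, Hilbert space and $L_p$ for $1\le p<\infty$, then $\phi$ extends to a parameter on *all* probability measures that can be estimated with maximum risk $O(r_n)$. For bounded parameters in these lattices, the LeCam–Schwartz criterion for uniform consistency remains valid once its statistics may take values in Hilbert space. In every other lattice, for instance $c_0$ or $C[0,1]$, an estimable extension may fail to exist, and no uniform structure on the probability measures characterizes uniform consistency.

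## 1. Introduction, notation and definitions.

Write $\mathscr P$ for the set of all probability measures on a measurable space $(\mathscr X,\mathscr A)$. A *model* is a nonempty set $\mathscr M\subset\mathscr P$, and a *parameter* is a map $\phi$ from $\mathscr M$ to a separable metric space $(\Theta,d)$. The observations are independent with common law $P$. We write $P^nf=\int f\,dP^n$ and $\|P-Q\|_{L_1}=2\sup_A|P(A)-Q(A)|$.

LeCam and Schwartz **[1960]** showed that a parameter in the cube $[0,1]^\infty$ has uniformly consistent estimates exactly when it is uniformly continuous for the structure $U$ generated by the maps $P\mapsto P^nf$, with $f$ real and bounded. Yatracos **[1985]** took up parameter spaces other than the cube. For $\phi^*(P)=P$ with the $L_1$ distance, he found that $U$-uniform continuity is equivalent to total boundedness of $\mathscr M$. It characterizes uniform consistency in uniformly dominated separable models, but not in general.

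The structure $U$ is defined on all of $\mathscr P$, without reference to the model. Bounded uniformly continuous real functions extend from subspaces, so an estimable parameter in the cube is the restriction of one that is estimable with no model at all. This raises two questions. For which other parameter spaces is there a criterion of this kind? How much accuracy is lost when the model is removed?

We answer both for bounded parameters in separable Banach lattices. Let $R_n$ denote the minimax risk. If the lattice has finite cotype, every bounded estimable $\phi$ has an extension $\tilde\phi$ to $\mathscr P$ with

$$R_n(\tilde\phi,\mathscr P)\le \frac{C}{\sqrt n}\,\max\Big\{\sup_{\mathscr M}\|\phi\|,\ \max_{m\le n}\sqrt m\,R_m(\phi,\mathscr M)\Big\}\qquad(n\ge1),\tag{1}$$

where $C$ depends only on the lattice (Theorem 3). Nothing is assumed about $\mathscr M$. Every rate $n^{-a}$ with $0<a\le1/2$ is therefore kept, including the parametric rate, with no logarithmic loss. By Markov's inequality there are confidence balls of that size which are valid under every $P$, for a target that equals $\phi(P)$ whenever the model holds.

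Finite cotype is also necessary. Among these lattices it characterizes both the existence of estimable extensions and the existence of a LeCam–Schwartz criterion (Theorem 4). Section 2 gives the criterion, and a version of it with rates for parameters in Hilbert space.

Natural definitions of a parameter outside its model often cannot be estimated (Bahadur and Savage **[1956]**, Donoho **[1988]**). The customary remedy is to project $P$ on the model (Huber **[1967]**, Beran **[1977]**), but projection is discontinuous already for a model with two elements. Park, Balakrishnan and Wasserman **[2023]** accordingly give confidence sets for approximate projections. For particular models, targets that remain estimable under misspecification have been designed directly; see Vansteelandt and Dukes **[2022]**. We know of no earlier extension theorem that preserves rates for arbitrary models.

For the $L_1$ distance, Holzman, Moran and Shlimovich **[2026]** note that no general characterization of estimable families is known, and Lechner and Ben-David **[2023]** rule out finitary characterizations. The criterion in Section 2 is a continuity condition and does not supply a combinatorial dimension.

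DEFINITION. A parameter is *uniformly consistently estimable*, or briefly *estimable*, if there are measurable $T_n:\mathscr X^n\to\Theta$ such that $d(T_n,\phi(P))\to0$ in $P^n$-probability, uniformly over $P\in\mathscr M$. Its minimax risk is

$$R_n(\phi,\mathscr M)=\inf_{T_n}\ \sup_{P\in\mathscr M}P^n\,d(T_n,\phi(P)).$$

REMARK. If $\phi$ takes values in a Banach space and $\|\phi\|\le b$, replacing an estimate of norm greater than $2b$ by $0$ never increases the error. Hence a bounded parameter is estimable exactly when $R_n\to0$. Also, integrating the triangle inequality against $P^n\wedge Q^n$ gives

$$d(\phi(P),\phi(Q))\le4R_n(\phi,\mathscr M)\quad\text{whenever }P,Q\in\mathscr M,\ \|P^n-Q^n\|_{L_1}\le1.\tag{2}$$

DEFINITION. A Banach space $E$ *contains the spaces $\ell_\infty^k$ uniformly* if for every $k$ there is a linear map $\iota_k:\mathbb R^k\to E$ with $\|x\|_\infty\le\|\iota_kx\|\le2\|x\|_\infty$. Otherwise $E$ has *finite cotype*. By the Maurey–Pisier theorem this agrees with the usual meaning of the term.

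We use two published facts about a separable Banach lattice $E$ of finite cotype.

(F1) $E$ can be represented as an ideal of integrable functions on a probability space $\Omega$. There are $2\le q<\infty$ and $\kappa<\infty$ such that, for every finite family $(x_i)$ in $E$,

$$\Big(\sum\|x_i\|^q\Big)^{1/q}\le\kappa\,\Big\|\Big(\sum|x_i|^q\Big)^{1/q}\Big\|.$$

See Lindenstrauss and Tzafriri **[1979**, Theorems 1.b.14, 1.f.7 and 1.f.12**]**. For $L_p$ one may take $q=\max(p,2)$ and $\kappa=1$.

(F2) The balls of $E$ are uniformly homeomorphic to bounded subsets of $\ell_2$. For spheres this is due to Odell and Schlumprecht **[1994]** and Chaatit **[1995]**. It passes to balls by homogeneous extension.

## 2. A note on kernels with values in Hilbert space.

A *kernel of order $k$* is a bounded measurable map $f:\mathscr X^k\to\ell_2$. Let $W_k$ be the uniform structure on $\mathscr P$ with vicinities

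$$\{(P,Q):\|P^kf-Q^kf\|<\delta\},\qquad f\text{ of order }k,\quad\delta>0.$$

These form a base, since kernels can be combined by direct sums. The structures increase with $k$, and we put $W=\bigcup_kW_k$. Kernels with finite-dimensional range generate $U$. For $k=1$ the distances are the maximum mean discrepancies of Gretton et al. **[2012]**, used for estimation by Briol et al. **[2019]**.

LEMMA 1. *Every $W$-uniformly continuous parameter is estimable.*

PROOF. Given $\varepsilon>0$, choose $k$, $\delta$ and a kernel with $\|f\|\le1$ such that $\|P^kf-Q^kf\|<\delta$ implies $d(\phi(P),\phi(Q))<\varepsilon$ on $\mathscr M$. Choose $Q_1,Q_2,\ldots$ in $\mathscr M$ so that the points $Q_i^kf$ are dense in $\{P^kf:P\in\mathscr M\}$.

Let $\bar f$ be the average of $f$ over $N$ disjoint blocks of observations. Estimate $\phi(P)$ by $\phi(Q_i)$, where $i$ is the first index with $\|Q_i^kf-\bar f\|<\delta/2$, or $i=1$ if there is none. When $\|\bar f-P^kf\|<\delta/2$, such an index exists and the error is less than $\varepsilon$. This event has probability at least $1-4/(N\delta^2)$. Now let $\varepsilon$ decrease slowly enough with the sample size. Q.E.D.

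LEMMA 2. *If $\Theta$ is uniformly homeomorphic to a bounded subset of $\ell_2$, every estimable parameter in $\Theta$ is $W$-uniformly continuous.*

PROOF. As in Lemma 1 of Yatracos **[1985]**, we take expectations of the estimates. Let $h$ be the homeomorphism and let $T_n$ be uniformly consistent. Each $h\circ T_n$ is a kernel, and $P^n(h\circ T_n)\to h(\phi(P))$ uniformly on $\mathscr M$. Thus $h\circ\phi$ is a uniform limit of $W$-uniformly continuous maps. Compose with $h^{-1}$. Q.E.D.

THEOREM 1. *Let $\Theta$ be uniformly homeomorphic to a bounded subset of $\ell_2$. A parameter in $\Theta$ is estimable if and only if it is $W$-uniformly continuous. In particular, this holds for $\phi^*(P)=P$, with the $L_1$ distance, on every $L_1$-separable model.*

PROOF. The equivalence is Lemmas 1 and 2. A separable model is dominated, and its densities satisfy

$$\|\sqrt p-\sqrt{p'}\|_2^2\le\|p-p'\|_1\le2\|\sqrt p-\sqrt{p'}\|_2.$$

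So $p\mapsto\sqrt p$ is the required homeomorphism. Q.E.D.

Thus the minimum distance method of Lemma 1 succeeds in every separable model that is estimable in $L_1$, whether or not it is uniformly dominated. For totally bounded models, order one suffices (Yatracos **[1985**, proof of Lemma 4**]**). In general every order is needed.

LEMMA 3. *For each $k\ge1$ there is a countable model on which $\phi^*$ is uniformly continuous for $W_{k+1}$ but not for $W_k$.*

PROOF. For a prime $p>k$ and a polynomial $g$ over $\mathbb F_p$ of degree at most $k$, let $P_{p,g}$ be uniform on $\{(p,x,g(x)):x\in\mathbb F_p\}$. The model consists of all these measures.

Take orthonormal vectors $e_{p,g}$. Map $k+1$ points with the same $p$ and distinct abscissas to $e_{p,g}$, where $g$ interpolates them, and map all other tuples to $0$. The mean of this kernel under $P_{p,g}$ is $\alpha_pe_{p,g}$, with $\alpha_p\ge(k+1)!/(k+1)^{k+1}$. The model is therefore uniformly discrete for $W_{k+1}$.

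Now let $f$ have order $k$ and $\|f\|\le1$, and fix $p$. For $x\in\mathbb F_p^k$, let $G_x(g)$ be the value of $f$ at the points $(p,x_i,g(x_i))$. Then $G(g)=P_{p,g}^kf$ is the average of $G_x(g)$ over $x$.

The function $G_x$ is unchanged when $\pi_x(t)=\prod_i(t-x_i)$ is added to $g$. Its Fourier coefficient at a linear form $\xi$ therefore vanishes unless $\xi(\pi_x)=0$. For $\xi\ne0$, the map $x\mapsto\xi(\pi_x)$ is a nonzero multilinear polynomial, so it vanishes on at most a fraction $k/p$ of $\mathbb F_p^k$. By the Cauchy–Schwarz inequality and Parseval's identity,

$$\sum_{\xi\ne0}\|\hat G(\xi)\|^2\le\frac kp\,\mathbb E_x\sum_\xi\|\hat G_x(\xi)\|^2\le\frac kp.$$

The left side is the variance of $G(g)$ for uniform $g$. Hence some $g\ne g'$ have $\|G(g)-G(g')\|^2\le4k/p$, while $\|P_{p,g}-P_{p,g'}\|_{L_1}\ge2(1-k/p)$. Let $p\to\infty$. Q.E.D.

For parameters in Hilbert space, the sizes of the kernels determine the rate.

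THEOREM 2. *Let $0<a<1/2$ and let $\phi:\mathscr M\to\ell_2$ be bounded. Then $R_n(\phi,\mathscr M)=O(n^{-a})$ if and only if*

$$\phi(P)=\sum_{j\ge0}P^{2^j}f_j\qquad(P\in\mathscr M)$$

*for kernels $f_j$ of order $2^j$ with $\sup\|f_j\|=O(2^{-ja})$.*

PROOF. Put $[\psi]=\max\{\sup\|\psi\|,\ \sup_nn^aR_n(\psi,\mathscr M)\}$. Suppose $\psi(P)=\sum_jP^{2^j}g_j$, where $P^{2^j}\|g_j\|^2\le b^24^{-ja}$ on $\mathscr M$. Estimate the terms with $2^j\le n$ by block averages and omit the others. The risk is at most

$$\sum_{2^j\le n}b\,2^{-ja}(2^{j+1}/n)^{1/2}+\sum_{2^j>n}b\,2^{-ja}.$$

Consequently

$$[\psi]\le C_ab,\tag{3}$$

which proves sufficiency.

Conversely, let $[\phi]\le1$. We first construct estimates $S_j$, based on $2^j$ observations, with

$$P^{2^j}\|S_j-\phi(P)\|^4\le C\,2^{-4ja}\qquad(P\in\mathscr M).$$

Put $S_j=0$ for $j\le3$. For larger $j$ we use the majority device of Nemirovski and Yudin **[1983]**. Nine disjoint blocks give independent estimates, each of risk at most $8\cdot2^{-ja}$. Let $S_j$ be the one that is the centre of the smallest closed ball containing five of them. If $t$ is the fifth smallest of the nine errors, this ball has radius at most $2t$ and contains an estimate with error at most $t$. So the error of $S_j$ is at most $3t$. The moment bound follows from $\Pr(t>8\lambda2^{-ja})\le\binom95\lambda^{-5}$.

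With $g_0=0$ and $g_j=S_j-S_{j-1}$ we have $\phi(P)=\sum_jP^{2^j}g_j$. Let $g_j'$ equal $g_j$ when $\|g_j\|\le\Lambda2^{-ja}$, and $0$ otherwise. Then

$$P^{2^j}\|g_j-g_j'\|^2\le C'\Lambda^{-2}4^{-ja}\qquad(P\in\mathscr M).$$

By (3), for a large $\Lambda$ depending only on $a$, the remainder $\phi_1(P)=\phi(P)-\sum_jP^{2^j}g_j'$ has $[\phi_1]\le1/2$. Repeat the construction with $\phi_1$, and continue. The remainders tend uniformly to zero. The kernels of order $2^j$ from all the stages add up to a kernel bounded by $2\Lambda2^{-ja}$. Q.E.D.

The series in Theorem 2 converges for every $P\in\mathscr P$, and by (3) it extends $\phi$ with the same rate. This argument loses a logarithm at $a=1/2$. It also fails in $L_1$, where averages of bounded vectors do not converge uniformly over their laws. The next section removes both limitations.

## 3. The main result.

In Lemma 4 and Theorem 3, $E$ is a separable Banach lattice of finite cotype, represented as in (F1). The letter $C$ denotes constants depending only on $q$ and $\kappa$, and $B(y,r)$ is a closed ball.

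Let $\nu$ be the law of a bounded random vector $Y\in E$ with countably many values. For $\omega\in\Omega$, let $F_\omega$ be the distribution function of $Y(\omega)$. The *centre* of $\nu$ is the pointwise trimmed mean

$$c(\nu)(\omega)=3\int_{1/3}^{2/3}F_\omega^{-1}(u)\,du.$$

It belongs to $E$, because $|c(\nu)|\le3\,\mathbb E|Y|$.

LEMMA 4. *Suppose $\nu(B(y,r))\ge9/10$, and let $\hat\nu$ be the empirical law of $N\ge1$ independent draws from $\nu$. Then*

$$\|c(\nu)-y\|\le5r,\qquad\mathbb E\min\{\|c(\hat\nu)-c(\nu)\|,r\}^2\le Cr^2/N.$$

PROOF. Translate so that $y=0$. Put $g=\mathbb E\big(|Y|\,1_{\{\|Y\|\le r\}}\big)$, so that $\|g\|\le r$. Fix $\omega$. For $x>0$,

$$\Pr(\|Y\|\le r,\ |Y(\omega)|\ge x)\le g(\omega)/x.\tag{4}$$

Hence $\Pr(|Y(\omega)|\ge x)\le3/10$ for $x>5g(\omega)$. The quantiles entering $c(\nu)(\omega)$ are therefore at most $5g(\omega)$ in absolute value. This proves the first assertion.

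For the second we may assume $N\ge30q$. Let $G$ be the event that at most $N/5$ draws lie outside $B(0,r)$. Chebyshev's inequality gives $\Pr(G^c)\le25/N$. Put $Z=c(\hat\nu)-c(\nu)$ and $\tau(u)=\min\{1,(3u-1)_+\}$. If $\hat F_\omega$ is the empirical distribution function, then

$$Z(\omega)=\int_{-\infty}^\infty\big[\tau(F_\omega(x))-\tau(\hat F_\omega(x))\big]\,dx.$$

We bound the $L_q$ norm of the integrand on $G$, with respect to the sample. For every $x$ it is at most $C/\sqrt N$, since $\tau$ is 3-Lipschitz.

Now let $|x|>2^{15}g(\omega)$. The integrand is bounded by one. It vanishes unless more than $N/3$ draws satisfy $|Y(\omega)|\ge|x|$. On $G$, more than $2N/15$ of these must lie in $B(0,r)$. By (4) and a union bound, this has probability at most

$$2^N\big(g(\omega)/|x|\big)^{2N/15}\le\big(g(\omega)/|x|\big)^{N/15}.$$

The $q$th root of this bound has integral at most $60q\,g(\omega)/N$ over $|x|>g(\omega)$. Minkowski's inequality now gives

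$$\big(\mathbb E|Z(\omega)|^q1_G\big)^{1/q}\le Cg(\omega)/\sqrt N.$$

The vector $Z1_G$ takes countably many values $z_i$, with probabilities $p_i$. Apply (F1) to finitely many of the vectors $p_i^{1/q}z_i$ and pass to the limit. We obtain $(\mathbb E\|Z\|^q1_G)^{1/q}\le Cr/\sqrt N$. Since $q\ge2$ and $G^c$ contributes at most $25r^2/N$, the assertion follows. Q.E.D.

The extension will follow the centres of more and more accurate estimates, and stop at the scale where they cease to agree. The comparison of successive estimates recalls Lepski **[1990]**, and the gluing of scales follows the idea of Whitney **[1934]**. Whitney uses the distance to the given set, which need not be estimable here. The next lemma concerns its substitute. The squares in it prevent the errors at different scales from accumulating.

LEMMA 5. *Let $v_1,\ldots,v_J$ be numbers in $[0,1]$. Let $\hat v_1,\ldots,\hat v_J$ be random variables in $[0,1]$, not necessarily independent, with $\mathbb E(\hat v_j-v_j)^2\le b^24^{j-J}$ for some $b\ge1$. Then*

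$$\mathbb E\,\Big|\max_j2^{-j}\hat v_j^2-\max_j2^{-j}v_j^2\Big|\le10b^22^{-J}.$$

PROOF. Let $D$ be the second maximum, and let $S=\{j\le J:2^{-j}\ge D\}$. An index attaining $D$ belongs to $S$, and an index outside $S$ has $2^{-j}\hat v_j^2<D$. The difference of the maxima is therefore at most

$$\sum_{j\in S}2^{-j}\big(2v_j|\hat v_j-v_j|+|\hat v_j-v_j|^2\big)$$

in absolute value. Its expectation is at most $2b\,2^{-J}\sum_{j\in S}v_j+2b^22^{-J}$. On $S$ we have $v_j\le(2^jD)^{1/2}\le1$, so summing a geometric series gives $\sum_{j\in S}v_j\le4$. Q.E.D.

THEOREM 3. *Let $E$ be a separable Banach lattice of finite cotype. Let $r_n>0$ tend to zero, with $\sqrt n\,r_n$ nondecreasing. Suppose that $\phi:\mathscr M\to E$ satisfies $\|\phi\|\le r_1$ and $R_n(\phi,\mathscr M)\le r_n$ for all $n$. Then there is a bounded $\tilde\phi:\mathscr P\to E$, equal to $\phi$ on $\mathscr M$, such that*

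$$R_n(\tilde\phi,\mathscr P)\le Cr_n\qquad(n\ge1).$$

*The constant depends only on $q$ and $\kappa$. It is absolute for Hilbert spaces and for $L_p$ with $1\le p\le2$.*

PROOF. Normalize so that $r_1=1$. For $j\ge0$, let $n_j$ be the least $n$ with $r_n\le2^{-j}$. If $1\le j\le k$, then $n_j\ge2$ and

$$\sqrt{n_k}\,2^{-k}\ge\sqrt{n_j-1}\;r_{n_j-1}>\sqrt{n_j/2}\;2^{-j}.$$

Thus

$$n_k\ge4^{k-j}n_j/2.\tag{5}$$

Choose an estimate $S_j$, based on $n_j$ observations, with risk at most $2^{1-j}$ on $\mathscr M$. By separability and truncation, we may assume that it has countably many values, all of norm at most $2$. Take $S_0=0$.

*The extension.* For an arbitrary $P\in\mathscr P$, let $\nu_j$ be the law of $S_j$ under $P$. Put $c_j=c(\nu_j)$, $\Delta_j=c_j-c_{j-1}$ and $s_j=120\cdot2^{-j}$. For $j\ge1$ define

$$u_j=(\nu_{j-1}\otimes\nu_j)\{(y',y):\|y'-y\|>s_j\},\qquad v_j=\min\{1,(20u_j-1)_+\}.$$

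With $\chi(t)=\min\{1,(2-2t)_+\}$, put

$$D=\sup_{j\ge1}2^{-j}v_j^2,\qquad w_j=\chi(2^jD),\qquad\tilde\phi(P)=\sum_{j\ge1}w_j\Delta_j.$$

The weights $w_j$ are nonincreasing. If $w_j>0$, then $v_j^2\le2^jD<1$, so $u_j<1/10$. By Fubini's theorem there are then $y,y'$ with

$$\nu_j(B(y,s_j))\ge9/10,\qquad\nu_{j-1}(B(y',s_j))\ge9/10.\tag{6}$$

With positive probability, independent draws from the two laws fall in these balls and lie within $s_j$ of each other. So $\|y-y'\|\le3s_j$, and Lemma 4 gives

$$\|\Delta_j\|\le13s_j\qquad\text{whenever }w_j>0.\tag{7}$$

The series therefore converges, and $\tilde\phi$ is bounded by an absolute constant.

Let $P\in\mathscr M$. Markov's inequality gives $u_j\le6\cdot2^{-j}/s_j=1/20$ for every $j$. Hence $D=0$, all the weights equal one, and $\tilde\phi(P)=\lim c_j$. Moreover $\nu_j(B(\phi(P),20\cdot2^{-j}))\ge9/10$, so $c_j\to\phi(P)$ by Lemma 4. Thus $\tilde\phi$ extends $\phi$.

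*The estimate.* For $n=1$ use the estimate $0$. For $n\ge2$, let $J$ be the largest integer with $2n_J\le n$. Since $\lfloor n/2\rfloor<n_{J+1}$,

$$2^{-J}<2r_{\lfloor n/2\rfloor}\le4r_n.$$

It suffices to attain risk $C2^{-J}$. If $J=0$ the estimate $0$ does so, and we assume $J\ge1$.

For each $1\le j\le J$, cut the sample into $N_j=\lfloor n/(2n_j)\rfloor$ blocks of length $2n_j$. The same sample is used for every $j$. By (5),

$$N_j\ge n/(4n_j)\ge4^{J-j-1}.$$

The two halves of each block give independent draws from $\nu_{j-1}$ and $\nu_j$. Let $\hat u_j$ be the proportion of blocks in which these differ by more than $s_j$. Define $\hat v_j$ from $\hat u_j$ as $v_j$ was defined from $u_j$, and put $\hat D=\max_{j\le J}2^{-j}\hat v_j^2$.

Let $\hat c_j$ be the centre of the empirical law of the $N_j$ draws from $\nu_j$, and let $\hat c_0=0$. Put $\hat\Delta_j=\hat c_j-\hat c_{j-1}$ if this vector has norm at most $16s_j$, and $\hat\Delta_j=0$ otherwise. Our estimate is

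$$T=\sum_{j=1}^J\chi(2^j\hat D)\,\hat\Delta_j.$$

*The risk.* Fix any $P\in\mathscr P$, and write

$$T-\tilde\phi(P)=\sum_{j\le J}\big[\chi(2^j\hat D)-\chi(2^jD)\big]\hat\Delta_j+\sum_{j\le J}w_j(\hat\Delta_j-\Delta_j)-\sum_{j>J}w_j\Delta_j.\tag{8}$$

By (7), the third sum has norm at most $C2^{-J}$.

The functions $t\mapsto\chi(2^jt)$ vary only on the disjoint intervals $(2^{-j-1},2^{-j})$, where their slopes are $-2^{j+1}$. Since $\|\hat\Delta_j\|\le16s_j$, the first sum has norm at most $C|\hat D-D|$. We have

$$\mathbb E(\hat v_j-v_j)^2\le100/N_j\le400\cdot4^{j-J},$$

and the indices $j>J$ change $D$ by at most $2^{-J}$. Lemma 5 gives $\mathbb E|\hat D-D|\le C2^{-J}$.

For the second sum, let $L$ be the last index $j\le J$ with $w_j>0$. If there is none, the sum vanishes. For $0\le j\le L$, let $I_j$ be the indicator of $\|\hat c_j-c_j\|>s_j$, and put $e_j=(1-I_j)(\hat c_j-c_j)$. Then $I_0=0$ and $e_0=0$. By (6) and Lemma 4,

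$$\mathbb E\|e_j\|\le Cs_jN_j^{-1/2}\le C2^{-J},\qquad\mathbb EI_j\le C/N_j\le C4^{j-J}\qquad(1\le j\le L).\tag{9}$$

If $I_j=I_{j-1}=0$, then $\|\hat c_j-\hat c_{j-1}\|\le13s_j+s_j+2s_j$. No truncation occurs, and $\hat\Delta_j-\Delta_j=e_j-e_{j-1}$. In all cases, therefore,

$$\|\hat\Delta_j-\Delta_j-(e_j-e_{j-1})\|\le32s_j(I_j+I_{j-1}).$$

By (9), the expectations of these discrepancies add up to at most $C\sum_{j\le J}2^{-j}4^{j-J}\le C2^{-J}$. Finally, summation by parts gives

$$\sum_{j=1}^Lw_j(e_j-e_{j-1})=w_Le_L+\sum_{j=1}^{L-1}(w_j-w_{j+1})e_j.$$

The coefficients on the right are nonrandom and nonnegative, and their sum is at most one. By (9), this term has expected norm at most $C2^{-J}$. All three sums in (8) are now bounded as required. Q.E.D.

If $\phi$ is bounded, estimable and not identically zero, the right side of (1), without $C$, is an admissible sequence $r_n$. This proves (1).

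We turn to the converse. For integers $k\ge1$ and $m\ge2$, and $\theta\in\{0,\ldots,m\}^k$, let $Q_\theta$ be uniform on $\theta+\{0,1\}^k$. Adjoin a new sample point $\theta^*$ for each $\theta$, and put

$$P_\theta=(1-1/m)\,Q_\theta+(1/m)\,\delta_{\theta^*}.$$

The measures belonging to one pair $(k,m)$ form a *group*. Give different groups disjoint sample spaces, and let $\mathscr X$ be their countable union. Let $\mathscr M_0$ consist of all the $P_\theta$, and $\mathscr N$ of all the $P_\theta$ and $Q_\theta$.

Rare observations that reveal the parameter were used by Lechner and Ben-David **[2023]** and by Ben-David et al. **[2023]**. The use of $\ell_\infty$ grids as an obstruction is suggested by Mendel and Naor **[2008]**.

LEMMA 6. *Let $\psi$ be an estimable parameter on $\mathscr N$, with values in any metric space. For every $\delta>0$, some group contains $P_\theta,P_{\theta'}$ with $\|\theta-\theta'\|_\infty=m$ and $d(\psi(P_\theta),\psi(P_{\theta'}))<\delta$.*

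PROOF. Replace $d$ by $\min(d,1)$. Then $\eta_n=R_n(\psi,\mathscr N)\to0$. Since $\|P_\theta-Q_\theta\|_{L_1}=2/m$, inequality (2) gives

$$d(\psi(P_\theta),\psi(Q_\theta))\le4\eta_{\lfloor m/2\rfloor}.\tag{10}$$

Fix $m$ and $N$. Choose $\theta^0$ uniformly in $\{0,\ldots,m\}^k$. Given $\theta^t$, draw $N$ fresh observations from $Q_{\theta^t}$. Then draw $\theta^{t+1}$ from the posterior given these observations, for the uniform prior. Every $\theta^t$ is uniform, and the observations have the same joint law with $\theta^{t+1}$ as with $\theta^t$. Comparing both with one estimate computed from these observations, we get

$$\mathbb E\,d\big(\psi(Q_{\theta^t}),\psi(Q_{\theta^{t+1}})\big)\le2\eta_N.$$

After $m$ steps the expected distance is at most $2m\eta_N$, whatever $k$ may be.

The coordinates of $(\theta^t)$ are independent Markov chains. A coordinate at $i<m$ moves to $i+1$ with probability $2^{-N-1}$: all $N$ observations must show $i+1$, and the posterior is then uniform on $\{i,i+1\}$. So a given coordinate starts at $0$ and reaches $m$ in $m$ steps with probability $2^{-(N+1)m}/(m+1)$. For large $k$, at least one coordinate does so with probability at least $1/2$.

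Consequently some $\theta,\theta'$ with $\|\theta-\theta'\|_\infty=m$ satisfy $d(\psi(Q_\theta),\psi(Q_{\theta'}))\le4m\eta_N$. By (10),

$$d(\psi(P_\theta),\psi(P_{\theta'}))\le8\eta_{\lfloor m/2\rfloor}+4m\eta_N.$$

Choose first $m$ and then $N$ large. Q.E.D.

LEMMA 7. *Let $E$ be a separable Banach space containing the spaces $\ell_\infty^k$ uniformly, and let $\mathscr X$ be as above.*

(a) *There is a bounded $\phi:\mathscr M_0\to E$ with $R_n(\phi,\mathscr M_0)\le1/n$ that has no estimable extension to $\mathscr P$, even with values in a larger metric space.*

(b) *There is no uniform structure $V$ on $\mathscr P$ such that, on every model, the bounded estimable parameters in $E$ are exactly the bounded $V$-uniformly continuous ones.*

PROOF. (a) Put $\phi(P_\theta)=\iota_k(\theta/m)$. Any observation identifies the group, and a starred observation identifies $\theta$. If no observation is starred, use $\iota_k(X_1/m)$, where $X_1$ is the first observation. The risk is at most $(2/m)(1-1/m)^n\le1/n$.

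If $\|\theta-\theta'\|_\infty=m$, then $\|\phi(P_\theta)-\phi(P_{\theta'})\|\ge1$. An estimable extension, restricted to $\mathscr N$, would contradict Lemma 6.

(b) Suppose that $V$ exists. The parameter $\phi$ of (a) is then $V$-uniformly continuous. So there are a $V$-uniformly continuous pseudometric $\rho\le1$ on $\mathscr P$ and a $\delta>0$ such that, in every group,

$$\rho(P_\theta,P_{\theta'})\ge\delta\qquad\text{whenever }\|\theta-\theta'\|_\infty=m.\tag{11}$$

Since $E$ is infinite-dimensional, we can label the groups by a bounded sequence in $E$ with mutual distances at least one. The label is estimable on $\mathscr N$, and so is $V$-uniformly continuous. Hence some vicinity of $V$ contains no pair of members of $\mathscr N$ from different groups.

For a group with members $S_1,\ldots,S_l$, define

$$\psi(S)=\iota_l\big(\rho(S,S_1),\ldots,\rho(S,S_l)\big)\qquad(S\text{ in the group}).$$

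Within each group, $\rho(S,S')\le\|\psi(S)-\psi(S')\|\le2\rho(S,S')$. Thus $\psi$ is bounded and $V$-uniformly continuous on $\mathscr N$, and is therefore estimable. Lemma 6 now contradicts (11). Q.E.D.

These results combine as follows.

THEOREM 4. *For a separable Banach lattice $E$, the four statements below are equivalent.*

(A) *On every sample space, $\mathscr P$ carries a uniform structure such that a bounded parameter in $E$, on any model, is estimable if and only if it is uniformly continuous.*

(B) *$E$ has finite cotype.*

(C) *On every sample space and model, each bounded estimable parameter in $E$ has an estimable extension to $\mathscr P$.*

(D) *The extension in* (C) *can be chosen to satisfy* (1), *with a constant depending only on $E$.*

*When they hold, $W$ is a structure as in* (A).

PROOF. Assume (B). A bounded parameter and its estimates may be taken to lie in a ball of $E$, so (F2) and Theorem 1 give (A) with the structure $W$. Theorem 3 gives (D), which implies (C). If (B) fails, Lemma 7 shows that (A) and (C) both fail. Q.E.D.

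REMARK. Boundedness cannot be dropped from Theorem 3, and rates faster than $n^{-1/2}$ cannot be kept. Let $\psi$ be a parameter on $\mathscr P$ with values in a Banach space, and put $P_t=(1-t)P+tQ$. Applying (2) to $2n$ equal steps along this segment gives

$$\|\psi(P)-\psi(Q)\|\le8nR_n(\psi,\mathscr P).$$

So finite risk forces $\psi$ to be bounded.

For $0<t<1$, the $\chi^2$ divergence of $P_s$ from $P_t$ is at most $(s-t)^2/(t(1-t))$. Thus (2) applies to $P_s,P_t$ with $n$ of order $(s-t)^{-2}$. If $R_n(\psi,\mathscr P)=o(n^{-1/2})$, the continuous map $t\mapsto\psi(P_t)$ has derivative zero on $(0,1)$, and $\psi$ is constant.REMARK. For $\phi^*(P)=P$ on an $L_1$-separable model, uniform consistency is thus equivalent to $W$-uniform continuity. When it holds, $\phi^*$ extends to all of $\mathscr P$ with the bound (1) and an absolute constant. Neither uniform domination nor total boundedness is needed.

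The extension depends on the estimates used to build it and need not be a projection on the model. We do not know whether (B) implies (A) or (C) for Banach spaces that are not lattices.
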